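\documentclass{article}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\uu}{\mathsf{u}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\textbf{Stable diagonal forms of the fast multipole method for scattering problems at all frequencies}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the low-frequency breakdown of the fast multipole method (FMM) for the Helmholtz equation in dimension $d=2,3$. For every wave number $k>0$, we show that the three translations with truncation number $p$ can be carried out by FFTs and diagonal scalings in $\mathcal{O}(p^{d-1}\ln p)$ operations, with rounding errors amplified by only $\mathcal{O}(\ln^{d+1}p)$ in suitable norms. This gives an entrywise bound on the total error of the multilevel algorithm, including truncation and rounding, which does not deteriorate as $k\to0$ and is linear in the depth of the tree. We assume the standard floating-point model, precomputed tables and Bessel values accurate to working precision, and multipole-to-local translations between boxes of equal size. The construction uses $\mathcal{O}(\ln p)$ complex contours. We also prove that, for fixed $k$, a plane-wave expansion of the kernel with error $e^{-b}$ and growth factor polynomial in $b$ needs of the order of $\ln b$ different rates of evanescence, and that this number suffices.
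\end{abstract}

\section{Introduction}
The fast multipole method (FMM) for scattering problems owes its speed at high frequency to Rokhlin's diagonal forms of the translation operators \cite{R90,R93}. These forms fail in floating-point arithmetic when the boxes are small, because very large Hankel functions are added to numbers of moderate size. This is the low-frequency breakdown. Wideband codes therefore switch to partial-wave expansions on the fine levels \cite{Cheng,XWLW}. There, a translation with truncation number $p$ costs $\mathcal{O}(p^2)$ operations in 2-D and $\mathcal{O}(p^3)$ in 3-D, although an expansion has only $\mathcal{O}(p^{d-1})$ coefficients.

Several remedies have been proposed. Evanescent waves make the multipole-to-local (M2L) translation diagonal at low frequency \cite{GHRW,DH}, at the price of dense conversions or interpolations. Other methods shift the plane-wave directions into the complex domain \cite{Xuan,BPO}. Wall\'en and Sarvas \cite{WS} found that the single shift of Ref. \cite{Xuan} is cheap but has limited accuracy. Michelle, Ou and Xia \cite{MOX} proved the backward stability of a 2-D wideband FMM which uses balanced partial-wave matrices at low frequency. We know of no earlier Helmholtz scheme whose translations are proved to have both the cost of the FFT and only a logarithmic loss of accuracy at all frequencies.

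The truncation error has been studied more fully. Bounds for the underlying series are given in Refs. \cite{AP,KSC,CC}. Meng \cite{Meng} bounded the error of the 2-D chain source$\to$multipole$\to$multipole$\to$local$\to$local by comparing the Bessel functions with their limiting forms at the origin, and these bounds are used in the recent wideband analysis \cite{XWLW}. They require $p$ to exceed $k$ times the distance between the boxes, and they omit the effect of one translation error on the next as well as rounding.

Our aim is to remove the breakdown without giving up the FFT, and to bound the total error of the resulting algorithm in 2-D and 3-D. We replace the limiting forms of Ref. \cite{Meng} by the Debye exponent, which is convex in the order of the Bessel function. A convex function can be followed by a few of its tangent lines, and each tangent line corresponds to one complex shift of the plane-wave directions. This leads to an exact splitting of the translations into blocks of geometrically increasing size, each of which has a stable diagonal form. Throughout, $k>0$, the M2L translations connect boxes of equal size, and the translation tables are regarded as precomputed.

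Some ingredients are known. Scaled and blocked FFTs were used in the Laplace FMM by Elliott and Board \cite{EB}. Stabilizing a convolution by exponential weights adapted to the Newton polygon of the data is an idea of van der Hoeven \cite{vdH}; see also Keich \cite{Keich}. Double Fourier series for 3-D far fields are due to Sarvas \cite{Sarvas} and were developed in Refs. \cite{WS,CD}. Our lower bound extends the argument by which Refs. \cite{PHM,GMP} prove the instability of propagating plane waves.

Section 2 describes the algorithm. Section 3 bounds the coefficients that occur in it, and Section 4 constructs the stable diagonal forms (Theorem \ref{th:fast}). Section 5 gives the truncation error (Theorem \ref{th:trunc}), the total error (Theorem \ref{th:total}), and the number of contours that a plane-wave expansion needs (Theorem \ref{th:lower}).

\section{The FMM for scattering problems}
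The fundamental solution of the Helmholtz equation is
$$\Phi(\bx)=\frac{\ii}{4}H_0^{(1)}(k|\bx|)\quad(d=2),\qquad \Phi(\bx)=\frac{e^{\ii k|\bx|}}{4\pi|\bx|}\quad(d=3).$$
Fix a multi-index $\alpha$ and put $G=\partial^\alpha\Phi$. Given distinct points $\bx_1,\dots,\bx_N$, we wish to compute
\begin{equation}\label{sum}
V_i=\sum_{j\ne i}G(\bx_i-\bx_j)q_j,\qquad i=1,\dots,N.
\end{equation}
A discretized single-layer potential is such a sum with $\alpha=0$, and a double-layer potential consists of $d$ such sums with $|\alpha|=1$. Let $\mu=d-2+|\alpha|$ and
$$A(r)=\ln\Big(2+\frac1{kr}\Big)\quad(\mu=0),\qquad A(r)=\Big(k+\frac1r\Big)^{\mu}\quad(\mu\ge1).$$
The letters $C,c$ denote positive constants which may depend on $d$ and $\alpha$, but not on $k$, the points, the tree or the truncation numbers. The behavior of the Hankel functions at $0$ and $\infty$ gives
\begin{equation}\label{Asize}
|G(\bx)|\le CA(|\bx|),\qquad A(|\bx|)\le C(1+k|\bx|)^{\frac{d-1}2}|\Phi(\bx)|\quad\text{if }\alpha=0.
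\end{equation}

The points lie in a quadtree or octree with levels $0,\dots,L$, where $L\ge2$. Leaves may occur on any level. A box of level $l$ has side $a_l=2^{-l}a_0$ and radius $r_l=\sqrt d\,a_l/2$. Certain ordered pairs of boxes are declared \emph{far}. The two boxes of a far pair are on the same level and are not adjacent, while their parents are adjacent. Each ordered pair of points either belongs to exactly one far pair of boxes or is summed directly.

Adaptive trees of this kind exist for any distribution of points. Subdivide a box whenever it, or an adjacent box of its level, contains more than $s$ points. Then follow each pair of points downward until its two boxes are not adjacent or both contain at most $s$ points.

Let $\bD=\bx_c-\by_c$ be the difference of the centers of a far pair of side $a$. After a permutation and reflection of the axes, its last coordinate satisfies $D_d\ge2a$. We sort the far pairs into $2d$ classes accordingly and run the algorithm once for each class. Thus we may always assume $D_d\ge2a$.

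Define the directions
$$\xi=(\sin\theta,\cos\theta)\quad(d=2),\qquad \xi=(\sin\theta\cos\phi,\sin\theta\sin\phi,\cos\theta)\quad(d=3).$$
We write $\av$ for the mean over $\phi\in[0,2\pi]$. In 2-D every reference to $\phi$ is to be omitted. The Sommerfeld and Weyl integrals \cite{Chew}, differentiated under the integral sign, state that
\begin{equation}\label{weyl}
G(\bx)=\av\int_{\mathcal C}e^{\ii k\xi\cdot\bx}\,w\dd\theta,\qquad w=\frac{\ii}{4\pi}(k\sin\theta)^{d-2}(\ii k\xi)^\alpha,\qquad x_d>0.
\end{equation}
In 3-D the path $\mathcal C$ is $0\to\pi/2\to\pi/2-\ii\infty$. In 2-D it is $-\pi/2+\ii\infty\to-\pi/2\to\pi/2\to\pi/2-\ii\infty$.

An \emph{array} is a sequence $f=(f_n(\phi))_{n\in\mathbb Z}$. We identify it with its Fourier coefficients $f_{n,m}$ in $\phi$, and we put
$$(f*h)_j=\sum_nf_nh_{j-n},\qquad (h\star\chi)_n=\sum_{n'}h_{n'}\chi_{n+n'},\qquad \langle\chi,f\rangle=\av\sum_n\chi_nf_n .$$
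Then $\langle h\star\chi,f\rangle=\langle\chi,f*h\rangle$. Let $\Pi_p$ be the projection onto the space $\mathcal T_p$ of arrays supported in $|n|,|m|\le p$.

The algorithm is built from the arrays $g(\bv)$ and $\tau(\bD)$ defined by
$$e^{\ii k\xi\cdot\bv}=\sum_ng_n(\bv)e^{\ii n\theta},\qquad \tau_j(\bD)=\int_{\mathcal C}e^{\ii k\xi\cdot\bD}e^{\ii j\theta}w\dd\theta .$$
For fixed real $\phi$ we can write $\xi\cdot\bv=\varrho\cos(\theta-\vartheta)$, and then
\begin{equation}\label{bessel}
g_n(\bv)=\ii^nJ_n(k\varrho)e^{-\ii n\vartheta}.
\end{equation}
The addition theorems take the form
\begin{equation}\label{graf}
g(\bv+\bv')=g(\bv)*g(\bv'),\qquad G(\bD+\bv)=\langle\tau(\bD),g(\bv)\rangle\quad(|\bv|<2a).
\end{equation}
The second identity follows from \eqref{weyl} by termwise integration, which is justified after Lemma \ref{le:tau}.

In 3-D, let $\widetilde\Pi_pg(\bv)\in\mathcal T_p$ be the approximation of $\Pi_pg(\bv)$ obtained by sampling \eqref{bessel} at $K_\phi$ equispaced values of $\phi$ and applying the FFT for each $n$. Here $K_\phi$ is the least power of two exceeding $4p$. In 2-D let $\widetilde\Pi_p=\Pi_p$.

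Choose truncation numbers $p_0\ge p_1\ge\dots\ge p_L\ge2$. Let $\bx_c,\by_c$ be centers on level $l$, and let $\bx_{c'},\by_{c'}$ be centers of their children. The five steps of the FMM are
\begin{align*}
&\text{source $\by$ of strength $q$ in a leaf:}&\mathbf M(\by_c)&\mathrel{+}=q\,\widetilde\Pi_{p_l}g(\by_c-\by),\\
&\text{M2M:}&\mathbf M(\by_c)&\mathrel{+}=\Pi_{p_l}\big(g(\by_c-\by_{c'})*\mathbf M(\by_{c'})\big),\\
&\text{M2L:}&\mathbf L(\bx_c)&\mathrel{+}=\Pi_{p_l}\big(\mathbf M(\by_c)\star\tau(\bx_c-\by_c)\big),\\
&\text{L2L:}&\mathbf L(\bx_{c'})&\mathrel{+}=\Pi_{p_{l+1}}\big(g(\bx_{c'}-\bx_c)\star\mathbf L(\bx_c)\big),\\
&\text{target $\bx_i$ in a leaf:}&V_i&\mathrel{+}=\langle\mathbf L(\bx_c),\widetilde\Pi_{p_l}g(\bx_i-\bx_c)\rangle.
\end{align*}
For $d=2$ and $\alpha=0$, $\tau_j$ equals $\frac{\ii}{4}H_j^{(1)}(k|\bD|)$ up to a phase, \eqref{graf} is Graf's theorem, and this is the partial-wave FMM of Ref. \cite{Meng}. For $d=3$ it is a family of 2-D methods indexed by $\phi$, and it uses no spherical harmonics.

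We make the following assumptions on the arithmetic, whose unit roundoff is $\uu$.
\begin{itemize}
\item[(H1)] Each complex operation has relative error $\mathcal O(\uu)$, and there is no overflow or underflow. Sums over points and inner products are formed by pairwise summation.
\item[(H2)] The values \eqref{bessel}, the values of $G$ that are summed directly, and the tables of Section 4 (roots of unity, scalings and multipliers) are supplied with relative error $\mathcal O(\uu)$.
\end{itemize}
The tables do not depend on the points, and a bounded number of them is needed on each level. The cost of producing the data in (H2) is not counted. Under these assumptions a radix-2 FFT of size $K$ has relative error at most $C\uu\ln K$ in the Euclidean norm, provided $\uu\ln K\le c$ \cite[Theorem 24.2]{Higham}. Applying this by rows and columns gives the same bound for the two-dimensional FFT.

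\section{Bounds on $g(\bv)$ and $\tau(\bD)$}
For $t\in\mathbb R$ and $z\ge0$ define
$$\|f\|_t^2=\sum_{n,m}e^{2nt}|f_{n,m}|^2,\qquad [f]_z=\sup_{t\in\mathbb R}e^{-z\sinh|t|}\|f\|_t,\qquad [\chi]_z^*=\sup_{[f]_z\le1}|\langle\chi,f\rangle|.$$
Multipole moments will be measured in $[\,\cdot\,]_z$ and local coefficients in $[\,\cdot\,]^*_z$. Both norms depend only on the moduli of the coefficients and are nondecreasing in each of them. In particular, $\Pi_p$ does not increase them. Moreover, $[f]_z$ is nonincreasing in $z$.

For $z>0$ the Debye exponent is
$$\psi_z(n)=\sup_{t\in\mathbb R}\,(nt-z\sinh|t|)=\begin{cases}0,&|n|\le z,\\ |n|\arcosh(|n|/z)-\sqrt{n^2-z^2},&|n|>z.\end{cases}$$
It is even and convex in the real variable $n$, and nonincreasing in $z$. For $n>0$ and $z\to0$ we have $e^{-\psi_z(n)}\sim(ez/2n)^n$. Up to a factor of order $\sqrt n$, this is the limiting form of $J_n(z)$ used in Ref. \cite{Meng}.

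\begin{lemma}\label{le:shift}
For $z\ge0$ and $\bv\in\mathbb R^d$ we have $[g(\bv)*f]_{z+k|\bv|}\le[f]_z$. In particular, $[g(\bv)]_{k|\bv|}\le1$.
\end{lemma}
\begin{proof}
Let $\theta$ and $\phi$ have imaginary parts $-t$ and $-\sigma$. Since $\xi\cdot\xi=1$,
$$1+2|\im\xi|^2=|\xi|^2=|\sin\theta|^2\cosh2\sigma+|\cos\theta|^2\le\cosh2t+2\cosh^2t\,\sinh^2\sigma .$$
Hence $|\im\xi|^2\le\sinh^2t+\cosh^2t\,\sinh^2\sigma\le\sinh^2(|t|+|\sigma|)$, and
\begin{equation}\label{pw}
|e^{\ii k\xi\cdot\bv}|\le e^{k|\bv|\sinh(|t|+|\sigma|)}.
\end{equation}
By Parseval's identity, $\|f\|_t$ is the root mean square of $\sum_nf_n(\phi)e^{\ii n\theta}$ over $\im\theta=-t$ and real $\phi$. Convolution with $g(\bv)$ multiplies this function by $e^{\ii k\xi\cdot\bv}$, so \eqref{pw} with $\sigma=0$ proves the first assertion. For the second, take $f=g(\mathbf 0)$ and $z=0$.
\end{proof}

The constant $1$ in this lemma is what prevents errors from growing geometrically with the depth of the tree. We next bound the error of a single truncation.

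\begin{lemma}\label{le:tail}
Let $z>0$, $b\ge1$, $0<\sigma_0\le1$ and $\lambda=e^{\sigma_0}$. Suppose that $k|\bv|\le z$ and
\begin{equation}\label{ebf}
p\ge z+\tfrac12(3b)^{2/3}z^{1/3}+b/\sigma_0 .
\end{equation}
Then $g=g(\bv)$ satisfies
$$[g-\Pi_pg]_{\lambda z}\le2e^{-b},\qquad [g-\widetilde\Pi_pg]_{\lambda z}\le6e^{-b},\qquad [\widetilde\Pi_pg]_z\le1.$$
\end{lemma}
\begin{proof}
Put $\sigma_*=(3b/z)^{1/3}$ and $\sigma=\min\{\sigma_0,\sigma_*\}$. Then
$$\frac{z\sinh\sigma+b}{\sigma}\le z+\frac{z\sigma_*^2}{6}+\frac{z\sigma^3}{100}+\frac b\sigma .$$
If $\sigma=\sigma_*$, the last two terms are $0.03b$ and $z\sigma_*^2/3$. If $\sigma=\sigma_0$, they are at most $z\sigma_*^2/3$ and $b/\sigma_0$. In both cases the right side is at most $z+z\sigma_*^2/2+b/\sigma_0\le p$. Therefore $z\sinh\sigma-p\sigma\le-b$.

Let $g'$ be a part of $g$ supported in one of the half-planes $\pm n\ge Rp$ or $\pm m\ge Rp$, where $R\ge1$. Shift $\theta$ or $\phi$ by a further $\mp\ii\sigma$. Parseval's identity and \eqref{pw} give $\|g'\|_t\le e^{-Rp\sigma+z\sinh(|t|+\sigma)}$. Since
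\begin{equation}\label{sinh}
\sinh(s+\sigma)=e^\sigma\sinh s+e^{-s}\sinh\sigma,
\end{equation}
we obtain $[g']_{\lambda z}\le e^{z\sinh\sigma-Rp\sigma}\le e^{-Rb}$.

The array $g-\Pi_pg$ consists of at most four disjoint parts of this kind with $R=1$, which gives the first bound. The aliasing error $\widetilde\Pi_pg-\Pi_pg$ is the sum, over $R=1,2,\dots$ and both signs, of the parts $\{|n|\le p,\ |m\mp RK_\phi|\le p\}$ shifted in $m$. Such shifts preserve the norm, so this error is at most $2\sum_{R\ge1}e^{-Rb}\le4e^{-b}$. Finally, $\sum_ne^{2nt}|g_n|^2\le e^{2z\sinh|t|}$ at every sampled $\phi$, and the discrete Parseval identity gives the third bound.
\end{proof}

Write $\tau(\bD)=\tau'+\tau''$, where $\tau'$ comes from the real segment of $\mathcal C$ and $\tau''$ from the vertical rays. Thus
\begin{equation}\label{prop}
\tau'_j=\int_{-\pi}^{\pi}W(\theta,\phi)e^{\ii j\theta}\dd\theta\qquad\text{with }|W|\le k^\mu\le CA(a).
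\end{equation}

\begin{lemma}\label{le:tau}
Fix $\zeta<2$. Let $D_d\ge2a$ and $0<Z\le\zeta ka$. Then, with $C$ depending also on $\zeta$,
\begin{equation}\label{evan}
\sum_je^{-\psi_Z(j)}\sup_\phi|\tau_j''|\le CA(a).
\end{equation}
If $z_1,z_2\ge0$ and $z_1+z_2\le Z$, then
\begin{equation}\label{m2l}
|\langle\tau(\bD),f*h\rangle|\le CA(a)[f]_{z_1}[h]_{z_2}.
\end{equation}
\end{lemma}
\begin{proof}
On the rays $\theta=\pm(\pi/2-\ii s)$, $s\ge0$, we have $|e^{\ii k\xi\cdot\bD}|\le e^{-2ka\sinh s}$ and $|w|\le(k\cosh s)^\mu$. Fix $\sigma_1\in(0,1]$ with $\zeta e^{\sigma_1}<2$, and put $\sigma=\sigma_1/(1+ka)$. From $\psi_Z(j)\ge|j|(s+\sigma)-Z\sinh(s+\sigma)$ and \eqref{sinh},
$$\sum_je^{|j|s-\psi_Z(j)}\le e^{Z\sinh(s+\sigma)}\sum_je^{-|j|\sigma}\le C(1+ka)\exp\big(\zeta e^{\sigma_1}ka\sinh s\big).$$
With $y=\sinh s$, the left side of \eqref{evan} is therefore at most
$$C(1+ka)k^\mu\int_0^\infty(1+y^2)^{\frac{\mu-1}2}e^{-ckay}\dd y .$$
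For $ka\ge1$ the integral is at most $C/(ka)$. For $ka<1$ it is at most $C\ln(2+1/(ka))$ if $\mu=0$, and $C(ka)^{-\mu}$ if $\mu\ge1$. This proves \eqref{evan}.

By \eqref{prop} and the Cauchy--Schwarz inequality, $|\langle\tau',f*h\rangle|\le2\pi k^\mu\|f\|_0\|h\|_0$. Also $\av|(f*h)_j|\le e^{-jt}\|f\|_t\|h\|_t$ for every $t$, so that
$$\av|(f*h)_j|\le e^{-\psi_Z(j)}[f]_{z_1}[h]_{z_2}.$$
Together with \eqref{evan}, this proves \eqref{m2l}.
\end{proof}

For $k|\bv|\le Z$, \eqref{pw} gives $|g_j(\bv)|\le e^{-\psi_Z(j)}$ at every real $\phi$. The proof of \eqref{evan} thus shows that the sum and the integral in \eqref{graf} converge absolutely.

\section{Stable diagonal forms of the translations}
All three translations come from the trilinear form
$$\langle\chi,f*h\rangle=\av\sum_{n+n'=j}f_nh_{n'}\chi_j .$$
In each translation, one of the three arrays is the fixed \emph{symbol} $g(\bv)$ or $\tau(\bD)$, one is the input, and the third is a test array against which the output is paired. Rokhlin's diagonal form evaluates the whole sum by one trapezoidal rule. We first split the index set.

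For a finite interval $I\subset\mathbb Z$ and $t\in\mathbb R$ put
$$\gamma_z(I,t)=\inf_{t'\in\mathbb R}\max_{n\in I}e^{n(t-t')+z\sinh|t'|},\qquad \delta_Z(I,t)=\max_{j\in I}e^{\psi_Z(j)-jt}.$$
Let $1_I$ denote restriction of the index $n$ to $I$. The definitions give
\begin{equation}\label{primal}
\|1_If\|_t\le\gamma_z(I,t)[f]_z,\qquad [1_If]_Z\le\delta_Z(I,t)\|f\|_t .
\end{equation}
Since $\|\cdot\|_{-t}$ is dual to $\|\cdot\|_t$, we also have
\begin{equation}\label{dual}
[1_I\chi]_z^*\le\gamma_z(I,t)\|\chi\|_{-t},\qquad \|1_I\chi\|_{-t}\le\delta_Z(I,t)[\chi]_Z^* .
\end{equation}

Fix $\beta>1$, and let $z_1,z_2>0$, $z=z_1+z_2$ and $p\ge2$. For $i\ge1$ put
$$X_i=\{n\in\mathbb Z:|n|\le\min(\beta^iz,2p)\},\qquad t_i=\arcosh\beta^i .$$
Let $S_i^+$ and $S_i^-$ be the positive and negative parts of $X_{i+1}\setminus X_i$. The \emph{blocks} $(I_1,I_2,I_3;t)$ are $(X_1,X_1,X_1;0)$ and, for each $i$ with $S_i^+\ne\emptyset$ and each sign,
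\begin{equation}\label{blocks}
(X_{i+1},X_{i+1},S_i^\pm;\pm t_i),\qquad (S_i^\pm,X_{i+1},X_i;0),\qquad (X_i,S_i^\pm,X_i;0).
\end{equation}
The \emph{size} $K$ of a block is the least power of two exceeding $3\max\{|n|:n\in I_1\cup I_2\cup I_3\}$. The next lemma is the key to the construction.

\begin{lemma}\label{le:blocks}
The sets $I_1\times I_2\times I_3$ partition $\{-2p,\dots,2p\}^3$. There are at most $C\ln(2+p/(1+z))$ blocks, and their sizes sum to at most $Cp$, where $C$ depends only on $\beta$. If $Z\ge\beta z$, then every block satisfies
\begin{equation}\label{key}
\gamma_{z_1}(I_1,t)\,\gamma_{z_2}(I_2,t)\,\delta_Z(I_3,t)\le1 .
\end{equation}
\end{lemma}
\begin{proof}
The blocks \eqref{blocks} partition $X_{i+1}^3\setminus X_i^3$. They occur only if $\max\{\beta z,1/\beta\}\le\beta^iz<2p$, and their sizes are then at most $6\beta^{i+1}z$. Counting these $i$ and summing a geometric series proves the first two assertions.

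Taking $t'=t$ in the definition shows that $\gamma_{z_1}(I,t)\le e^{z_1\sinh|t|}$, and likewise for $z_2$. Since $\psi_Z=0$ on $X_1$, \eqref{key} holds for the initial block.

For the first block in \eqref{blocks}, it suffices to show that
\begin{equation}\label{tangent}
\delta_Z(S_i^\pm,\pm t_i)\le e^{-z\sinh t_i}.
\end{equation}
Put $n_i=\beta^iz=z\cosh t_i$. The formula for $\psi$ gives
\begin{align*}
\psi_Z(n_i)&\le\psi_z(n_i)=n_it_i-z\sinh t_i,\\
\psi_Z(\beta n_i)&\le\psi_{\beta z}(\beta n_i)=\beta n_it_i-\beta z\sinh t_i\le\beta n_it_i-z\sinh t_i .
\end{align*}
By convexity, $\psi_Z(j)\le jt_i-z\sinh t_i$ for all $j\in[n_i,\beta n_i]$. As $\psi_Z$ is even, \eqref{tangent} follows.

For the second block, the choice $t'=\pm t_i$ gives
$$\gamma_{z_1}(S_i^\pm,0)\le e^{-n_it_i+z\sinh t_i}=e^{-\psi_z(n_i)}.$$
On the other hand, $\gamma_{z_2}(X_{i+1},0)\le1$ and $\delta_Z(X_i,0)\le e^{\psi_z(n_i)}$. The third block is treated in the same way.
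\end{proof}

For each block define
$$F(\theta)=\sum_{n\in I_1}f_ne^{\ii n\theta},\qquad H(\theta)=\sum_{n'\in I_2}h_{n'}e^{\ii n'\theta},\qquad T(\theta)=\sum_{j\in I_3}\chi_je^{-\ii j\theta}.$$
Within a block $|n+n'-j|<K$, so the $K$-point trapezoidal rule selects exactly the terms with $n+n'=j$. If two of the three arrays belong to $\mathcal T_p$, all nonzero terms have $|n|,|n'|,|j|\le2p$. Hence
\begin{equation}\label{diag}
\langle\chi,f*h\rangle=\av\sum_{\text{blocks}}\frac1K\sum_{s=0}^{K-1}(FHT)\Big(\frac{2\pi s}{K}-\ii t\Big).
\end{equation}
In 3-D we also replace the symbol by its Fourier partial sum of degree $2p$ in $\phi$. This does not change \eqref{diag}, because the other two arrays have degree at most $p$. The integrand then has degree at most $4p$, so $\av$ equals the mean over $K_\phi$ equispaced points.

Formula \eqref{diag} is the new diagonal form. We call the values of the symbol's factor at the nodes the \emph{multipliers}. A translation is computed by adding the results of the following steps over all blocks.
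\begin{enumerate}
\item Restrict the input to its interval and scale it by $e^{nt}$ (for $I_1,I_2$) or $e^{-jt}$ (for $I_3$).
\item Evaluate at the nodes by an FFT, multiply by the multipliers, and apply the transposed, normalized FFT belonging to the test array.
\item Keep the output indices in the remaining interval and within the truncation number, and scale by the same rule as in step 1.
\end{enumerate}
In exact arithmetic this reproduces the translations of Section 2 without any approximation. The multipliers are controlled by the following lemma.

\begin{lemma}\label{le:mult}
Let $I\subset\{-2p,\dots,2p\}$ be an interval, $\im\theta=-t$ and $\phi\in\mathbb R$. Let $k|\bv|\le z$, and let $\bD,Z$ be as in Lemma \ref{le:tau}. Then
$$\Big|\sum_{n\in I}g_n(\bv)e^{\ii n\theta}\Big|\le C\gamma_z(I,t)\ln p,\qquad \Big|\sum_{j\in I}\tau_j(\bD)e^{-\ii j\theta}\Big|\le CA(a)\delta_Z(I,t)\ln p .$$
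\end{lemma}
\begin{proof}
If a periodic function is bounded by $B$, then its Fourier sums over subintervals of $I$ are bounded by $CB\ln p$, by the $L^1$ estimate of the Dirichlet kernel. By Abel summation, the Fourier sum over $I$ with positive monotone weights $c_n$ is bounded by $CB\ln p\,\max_Ic_n$.

Apply this to $e^{\ii k\xi\cdot\bv}$ on the line $\im\theta=-t'$, with $B=e^{z\sinh|t'|}$ and $c_n=e^{n(t-t')}$. Taking the infimum over $t'$ proves the first bound. For $\tau'$, apply it to the function $W$ in \eqref{prop}, with $c_j=e^{-jt}\le\delta_Z(I,t)$. For $\tau''$, use $e^{-jt}\le\delta_Z(I,t)e^{-\psi_Z(j)}$ and \eqref{evan}.
\end{proof}

From now on let $\beta=1.04$ and $\kappa_l=1.1\,kr_l$. We use the blocks with $p=p_l$ and the parameters in Table 1.
\begin{center}
{Table 1. The three translations as cases of \eqref{diag}.}\\[1ex]
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
 & $f$ & $h$ & $\chi$ & $z_1$ & $z_2$ & $Z$\\\hline
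M2M, level $l+1\to l$ & input & $g(\bv)$ & test & $\kappa_{l+1}$ & $kr_{l+1}$ & $\kappa_l$\\\hline
M2L, level $l$ & test & input & $\tau(\bD)$ & $\kappa_l$ & $\kappa_l$ & $2\beta\kappa_l$\\\hline
L2L, level $l\to l+1$ & test & $g(\bv)$ & input & $\kappa_{l+1}$ & $kr_{l+1}$ & $\kappa_l$\\\hline
\end{tabular}
\end{center}
For M2M and L2L we have $|\bv|=r_{l+1}$, and $Z\ge\beta z$ because $2.2\ge1.04\times2.1$. For M2L we have $Z=\beta z=1.144\sqrt d\,ka_l<1.99\,ka_l$. Thus Lemmas \ref{le:tau}--\ref{le:mult} apply, with the usual buffer of one box.

\begin{theorem}\label{th:fast}
Let $k>0$ and $p=p_l$. Assume {\rm(H1), (H2)} and $\uu\ln p\le c$. Computed by \eqref{diag}, each translation in Table 1 takes $\mathcal O(p^{d-1}\ln p)$ operations. For inputs $f$, $h$ and $\chi$ respectively, the rounding errors satisfy
\begin{align*}
[E_{MM}]_{\kappa_l}&\le C\uu\,(\ln p)^{d+1}\,[f]_{\kappa_{l+1}},\\
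[E_{ML}]^*_{\kappa_l}&\le C\uu\,(\ln p)^{d+1}A(a_l)\,[h]_{\kappa_l},\\
[E_{LL}]^*_{\kappa_{l+1}}&\le C\uu\,(\ln p)^{d+1}\,[\chi]^*_{\kappa_l}.
\end{align*}
\end{theorem}
\begin{proof}
By Lemma \ref{le:blocks}, the blocks have $\mathcal O(p^{d-1})$ nodes in total, which gives the operation count.

Fix a block, and denote the three factors in \eqref{key} by $\gamma_1,\gamma_2,\delta$. Let $x$ be the scaled input and let $B$ be the largest modulus of a multiplier. Since $K$ is at least the length of each interval and $K_\phi>2p$, evaluation at the nodes is an isometry into the mean-square norm, and its transpose is a contraction. So the exact result $y$ of step 2, restricted to the output indices, has $\|y\|_0\le B\|x\|_0$. By the error bound for the FFT, the computed result differs from $y$ by at most $C\uu B\|x\|_0\ln p$. The two scalings commit only entrywise relative errors, which are absorbed in this bound.

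We estimate $B$ by Lemma \ref{le:mult}. In 3-D the partial sum in $\phi$ adds one more factor $C\ln p$. Using \eqref{primal} and \eqref{dual} for the input and the scaled output, we obtain
$$\begin{array}{llll}
\text{M2M:}&\|x\|_0\le\gamma_1[f]_{z_1},&B\le C\gamma_2(\ln p)^{d-1},&[\text{output}]_Z\le\delta\|y\|_0,\\[0.5ex]
\text{M2L:}&\|x\|_0\le\gamma_2[h]_{z_2},&B\le CA(a_l)\delta(\ln p)^{d-1},&[\text{output}]^*_{z_1}\le\gamma_1\|y\|_0,\\[0.5ex]
\text{L2L:}&\|x\|_0\le\delta[\chi]^*_Z,&B\le C\gamma_2(\ln p)^{d-1},&[\text{output}]^*_{z_1}\le\gamma_1\|y\|_0.
\end{array}$$
The inequalities in the last column apply equally to the error in $y$. In each row the three factors multiply to $\gamma_1\gamma_2\delta\le1$.

Hence, for an input of norm $1$, the output of a block has norm at most $C(\ln p)^{d-1}$ and error at most $C\uu(\ln p)^d$, with the additional factor $A(a_l)$ for M2L. There are $\mathcal O(\ln p)$ blocks. Adding their outputs commits, in each entry, an error of at most $C\uu\ln p$ times the sum of the moduli of the terms. The norms are monotone in the moduli, so both kinds of error obey the stated bounds.
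\end{proof}

The M2L blocks do not depend on $\bD$. The first FFTs can therefore be done once per source box and the second ones once per target box, with the same error bounds summed over the source boxes. Each far pair then costs only $\mathcal O(p^{d-1})$ multiplications and additions. When $p_l\le1.14\,kr_l$, M2L has a single block with $t=0$, and in 2-D it is Rokhlin's diagonal form.

To avoid very large numbers one may store $e^{\psi_{\kappa_l}(n)}\mathbf M_n$ and $e^{-\psi_{\kappa_l}(n)}\mathbf L_n$, and move the factors $\gamma_1,\gamma_2,\delta$ from the scalings into the multipliers. Since $e^{nt-\psi_z(n)}\le\gamma_z(I,t)$ for $n\in I$, every scaling factor is then at most $1$.

\section{Error bound of the FMM}
We now choose the truncation numbers. Let $b\ge1$ and
\begin{equation}\label{orders}
p_l=\Big\lceil kr_l+\tfrac12(3b)^{2/3}(kr_l)^{1/3}+b/\sigma_0\Big\rceil,\qquad \sigma_0=\begin{cases}0.6,&d=2,\\0.25,&d=3.\end{cases}
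\end{equation}
With $\lambda=e^{\sigma_0}$, we have $(1+\lambda)r_l<1.996\,a_l$ in both dimensions.

\subsection{Truncation error of the translation chain}
For points $\bx,\by$ in a far pair of boxes, let $\widetilde G(\bx,\by)$ be the value which the algorithm assigns to $G(\bx-\by)$ in exact arithmetic.

\begin{theorem}\label{th:trunc}
With the truncation numbers \eqref{orders}, for every $k>0$,
$$|G(\bx-\by)-\widetilde G(\bx,\by)|\le CLe^{-b}A(|\bx-\by|).$$
\end{theorem}
\begin{proof}
Let $\by_l$ be the center of the box of level $l$ that contains $\by$. Let $f^l$ be its multipole moment for a unit source at $\by$, and put $E^l=g(\by_l-\by)-f^l$. We claim that, for $l\ge2$,
\begin{equation}\label{chain}
[f^l]_{kr_l}\le1,\qquad [E^l]_{\lambda kr_l}\le6Le^{-b}.
\end{equation}
At the leaf, Lemma \ref{le:tail} gives the bounds $1$ and $6e^{-b}$. With $\bv=\by_l-\by_{l+1}$, the M2M step and \eqref{graf} give
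$$f^l=\Pi_{p_l}\big(g(\bv)*f^{l+1}\big),\qquad E^l=(1-\Pi_{p_l})g(\by_l-\by)+\Pi_{p_l}\big(g(\bv)*E^{l+1}\big).$$
Now $r_{l+1}+|\bv|=r_l$ and $\lambda r_{l+1}+|\bv|\le\lambda r_l$. By Lemmas \ref{le:shift} and \ref{le:tail}, the first norm in \eqref{chain} does not increase from one level to the next, and the second increases by at most $2e^{-b}$. This proves the claim.

Let the far pair have level $l$ and centers $\bx_c,\by_c$. Transposing the L2L steps shows that $\widetilde G(\bx,\by)=\langle\tau(\bD),f^l*h^l\rangle$, where $h^l$ is obtained from the target by the same recursion with the signs of the vectors reversed. So $h^l$ and $\bar E^l=g(\bx-\bx_c)-h^l$ also satisfy \eqref{chain}. By \eqref{graf},
$$G(\bx-\by)-\widetilde G(\bx,\by)=\langle\tau(\bD),E^l*g(\bx-\bx_c)\rangle+\langle\tau(\bD),f^l*\bar E^l\rangle .$$
Apply \eqref{m2l} to both terms with $Z=(1+\lambda)kr_l$. Since $|\bx-\by|\le4\sqrt d\,a_l$, we have $A(a_l)\le CA(|\bx-\by|)$, and the theorem follows.
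\end{proof}

With $b=d_0\ln10$, the middle term in \eqref{orders} is about $1.81\,d_0^{2/3}(kr_l)^{1/3}$, in agreement with the familiar excess bandwidth formula (see Ref. \cite{CD}). For fixed $k$ and $b\to\infty$, the last term dominates. In 2-D it gives the convergence factor $e^{-0.6}\approx0.549$, compared with $0.6009$ for equal boxes in Ref. \cite{Meng}.

\subsection{Total error in the tree structure}
We can now prove the main result.

\begin{theorem}\label{th:total}
Let $d\in\{2,3\}$, $k>0$ and $b\ge1$. Run the FMM of Section 2 with the truncation numbers \eqref{orders} and the diagonal forms \eqref{diag}. Assume {\rm(H1), (H2)} and
$$\varepsilon_\uu:=\big(L(\ln p_0)^{d+1}+\ln N\big)\uu\le c .$$
Then the computed values $\widehat V_i$ of \eqref{sum} satisfy
\begin{equation}\label{total}
|\widehat V_i-V_i|\le C\big(Le^{-b}+\varepsilon_\uu\big)\sum_{j\ne i}A(|\bx_i-\bx_j|)\,|q_j| .
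\end{equation}
The algorithm takes $\mathcal O(p_l^{d-1}\ln p_l)$ operations for each box of level $l$ and for each point in a leaf of level $l$, and $\mathcal O(1)$ operations for each pair summed directly.
\end{theorem}
\begin{proof}
The operation count follows from Theorem \ref{th:fast}, because each box belongs to a bounded number of far pairs. By Theorem \ref{th:trunc}, it remains to compare the computed quantities with those of the same algorithm in exact arithmetic.

On level $l$ we use the norms $[\,\cdot\,]_{\kappa_l}$ and $[\,\cdot\,]^*_{\kappa_l}$. Since $\kappa_{l+1}+kr_{l+1}\le\kappa_l$, Lemma \ref{le:shift} shows that the exact M2M translation has norm at most $1$. By duality, so has the exact L2L translation. By \eqref{m2l}, the exact M2L translation has norm at most $CA(a_l)$. Put $\epsilon=\uu(\ln p_0)^{d+1}$, and let $Q_B$ be the sum of $|q_j|$ over the points of a box $B$.

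(1). \emph{Upward pass.} The exact moment of $B$ has norm at most $Q_B$. The FFT which forms $\widetilde\Pi_pg$ acts on each $n$ separately, so the computed array has error at most $C\uu\ln p_0$ in norm. With pairwise summation, the moment of a leaf has error at most $C\uu(\ln p_0+\ln N)Q_B$.

Suppose that each child $B'$ of $B$ has error at most $\eta Q_{B'}$. By Theorem \ref{th:fast} and the contraction property, the error of $B$ is at most $(\eta+C\epsilon(1+\eta))Q_B$. Thus $1+\eta$ grows by a factor of at most $1+C\epsilon$ per level. Since $L\epsilon\le\varepsilon_\uu\le c$, every moment has error at most $C\varepsilon_\uu Q_B$.

(2). \emph{M2L translations.} By (1), Theorem \ref{th:fast} and \eqref{m2l}, the contribution of a source box $B''$ of level $l$ has norm at most $CA(a_l)Q_{B''}$ and error at most $C\varepsilon_\uu A(a_l)Q_{B''}$.

(3). \emph{Downward pass.} Let $W_B$ be the sum of $A(a_l)Q_{B''}$ over all source boxes $B''$ translated to $B$ or to an ancestor of $B$, where $l$ is the level of $B''$. The exact local array of $B$ has norm at most $CW_B$. If $e_B$ is the norm of its error and $B'$ is a child of $B$, then
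$$e_{B'}\le(1+C\epsilon)e_B+C\epsilon W_{B'}+C\varepsilon_\uu(W_{B'}-W_B).$$
Iterating from the root gives $e_B\le C\varepsilon_\uu W_B$.

(4). \emph{Evaluation.} Since $[\,\cdot\,]_z$ depends only on moduli, $\sum|\chi_{n,-m}||f_{n,m}|\le[\chi]_z^*[f]_z$. Hence the final inner product at a point of the leaf $B$ has modulus at most $CW_B$ and error at most $C\varepsilon_\uu W_B$. Each source occurs at most once in $W_B$, so $W_B$ is at most a constant times the sum in \eqref{total}. By \eqref{Asize}, the direct sum and the addition of the $2d$ runs obey the same bound.
\end{proof}

For $G=\Phi$, \eqref{total} and \eqref{Asize} give an entrywise backward error bound:
$$\widehat V_i=\sum_{j\ne i}\Phi(\bx_i-\bx_j)(1+\epsilon_{ij})q_j,\qquad |\epsilon_{ij}|\le C\big(1+k|\bx_i-\bx_j|\big)^{\frac{d-1}2}\big(Le^{-b}+\varepsilon_\uu\big).$$
Nothing on the right side grows as $k\to0$, so there is no low-frequency breakdown. At high frequency, the first factor does not exceed the order $k|\bx_i-\bx_j|$ of the condition number of the matrix entry with respect to $k$.

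\subsection{The number of contours in a plane-wave expansion}
It is natural to ask whether a bounded number of complex shifts, with a better transfer function, could achieve the same stability. For expansions in plane waves the answer is no.

Scale the boxes to side $1$, so that $2\le|\bD|\le6$ and $\bv=(\bx-\bx_c)-(\by-\by_c)$ ranges over $[-1,1]^d$. Let $\omega$ be a compactly supported complex measure on $\{\xi\in\mathbb C^d:\xi\cdot\xi=1\}$. It may represent any transfer function together with any quadrature rule. Define its \emph{error} and its \emph{growth factor} by
$$\mathcal E=\max_{\bv\in[-1,1]^d}\Big|\Phi(\bD+\bv)-\int e^{\ii k\xi\cdot\bv}\dd\omega\Big|,\qquad \mathcal G=\max_{\bv\in[-1,1]^d}\int|e^{\ii k\xi\cdot\bv}|\dd|\omega| .$$
The largest change that relative errors of size $\uu$ in the weights can cause is $\uu\mathcal G$. Let $R$ be the number of values of $|\im\xi|$ on the support of $\omega$. A contour $\im\theta=-t$ contributes the single value $\sinh|t|$.

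\begin{theorem}\label{th:lower}
There is an absolute constant $n_*$ such that the following holds for $k>0$, $b\ge1$, $D_d\ge2$ and $|\bD|\le6$.

{\rm(i)} Suppose $\mathcal E\le e^{-b}$. For every integer $n$ with $\max\{n_*,150k,\ln\mathcal G\}\le n\le b/3$, the set $\{n/100\le k|\im\xi|\le20n\}$ has positive $|\omega|$-measure. Consequently,
\begin{equation}\label{lower}
\max\{n_*,150k,\ln\mathcal G\}\ge\tfrac13be^{-8R}-1 .
\end{equation}

{\rm(ii)} If $\mathcal E\le e^{-b}$, all directions are real and $n=\lfloor b/3\rfloor\ge\max\{n_*,150k\}$, then $\mathcal G\ge(n/(26k))^n$.

{\rm(iii)} There is a measure with
$$\mathcal E\le CA(1)e^{-b},\qquad \mathcal G\le CA(1)\ln^2(2+k+b),\qquad R\le C\ln\Big(2+\frac b{1+k}\Big).$$
\end{theorem}
\begin{proof}
(1). Suppose $\mathcal E\le e^{-b}$ and $\max\{n_*,150k\}\le n\le b/3$, where $n_*$ is sufficiently large. Put $y=k|\im\xi|$. We first prove that
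\begin{equation}\label{moment}
\int(y+3k/2)^n\dd|\omega|\ge(n/17)^n .
\end{equation}
In 2-D let $Z_n$ be the Chebyshev polynomial, $\mathsf J=J_n(k)$ and $\mathsf H=\frac14|H_n^{(1)}(k|\bD|)|$. In 3-D let $Z_n$ be the Legendre polynomial, $\mathsf J=j_n(k)$ and $\mathsf H=\frac k{4\pi}|h_n^{(1)}(k|\bD|)|$. The Bessel functions involved have order $\nu=n+d/2-1$.

For $0<x\le\nu-1$ we have $|Y_\nu(x)|\ge\Gamma(\nu)(2/x)^\nu/\pi$ \cite[Lemma 1]{Meng}; indeed $(x^\nu Y_\nu)'=x^\nu Y_{\nu-1}<0$ there. Also
$$J_\nu(k)=\frac{(k/2)^\nu}{\Gamma(\nu+1)}\prod_i\Big(1-\frac{k^2}{j_{\nu,i}^2}\Big),$$
where the zeros satisfy $j_{\nu,i}>\nu$ and $\sum_ij_{\nu,i}^{-2}=1/(4\nu+4)$ \cite[Chapter 15]{Watson}. As $k\le n/150$, the product is at least $e^{-k^2/(2\nu+2)}\ge e^{-n/100}$. In both dimensions we obtain
$$\mathsf H\ge c\,\Gamma(\nu)(3k)^{-n},\qquad \mathsf H\mathsf J\ge cn^{-1}6^{-n}e^{-n/100}\ge2e^{-3n}\ge2\mathcal E .$$

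Let $\widehat\bD=\bD/|\bD|$. Multiply by $Z_n(\bv\cdot\widehat\bD)$, which has modulus at most $1$, and take the mean over $|\bv|=1$. By the addition theorems of Graf and Gegenbauer, $\Phi(\bD+\bv)$ yields a number of modulus $\mathsf H\mathsf J$. The plane wave yields $\ii^n\mathsf JZ_n(\xi\cdot\widehat\bD)$, by the Jacobi--Anger expansion for real $\xi$ and by analytic continuation for complex $\xi$. Hence
$$\int|Z_n(\xi\cdot\widehat\bD)|\dd|\omega|\ge\mathsf H-\mathcal E/\mathsf J\ge\mathsf H/2 .$$
For complex $x$ we have $|Z_n(x)|\le(|x|+|x^2-1|^{1/2})^n\le(2|x|+1)^n$, by the explicit formula in 2-D and Laplace's integral in 3-D. Since $\re\xi\perp\im\xi$ and $|\re\xi|^2=1+|\im\xi|^2$, we have $|\xi\cdot\widehat\bD|\le1+|\im\xi|$. Thus $|Z_n(\xi\cdot\widehat\bD)|\le(2/k)^n(y+3k/2)^n$. The left side of \eqref{moment} is therefore at least $c\,\Gamma(\nu)6^{-n}$. Stirling's formula and $6e<17$ give \eqref{moment}.

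(2). For real directions, $y=0$ and $\mathcal G$ is the total mass of $|\omega|$. So \eqref{moment} proves (ii).

(3). We prove (i). The inequality $|e^{\ii k\xi\cdot\bv}|\ge e^{y/2}$ holds on at least a quarter of the unit sphere, so $\int e^{y/2}\dd|\omega|\le4\mathcal G$. Outside $n/100\le y\le20n$ we have
$$(y+3k/2)^n\le(y+n/100)^n\le(n/50)^ne^{y/2}.$$
This is clear for $y<n/100$. For $y>20n$ it holds because $(y+n/100)^ne^{-y/2}$ is decreasing there and $20.01e^{-10}<1/50$. If the set in (i) had measure zero, \eqref{moment} would give $\mathcal G\ge(50/17)^n/4>e^n$, contrary to $n\ge\ln\mathcal G$.

Let $n_1$ be the left side of \eqref{lower}, rounded up. The sets belonging to $n=2001^in_1$, $0\le i\le R$, involve disjoint ranges of $y$, so they cannot all have positive measure. Hence $2001^Rn_1>b/3$, which implies \eqref{lower}.

(4). We prove (iii). Put $z=\sqrt d\,k$, and let $p$ be the least integer satisfying \eqref{ebf} with $\sigma_0=0.1$. Then $p\le C(k+b)$ and $e^{0.1}z<1.92\,k$. By Lemma \ref{le:tail} and \eqref{m2l} with $h=g(\mathbf0)$, the sum $\av\sum_{|j|\le2p}\tau_jg_j(\bv)$ differs from $\Phi(\bD+\bv)$ by at most $CA(1)e^{-b}$. Split it according to $(I,t)=(X_1,0)$ and $(S_i^\pm,\pm t_i)$, and write
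$$\sum_{j\in I}\tau_jg_j(\bv)=\frac1{2\pi}\int_{-\ii t}^{2\pi-\ii t}\Big(\sum_{j\in I}\tau_je^{-\ii j\theta}\Big)e^{\ii k\xi\cdot\bv}\dd\theta .$$
This defines $\omega$. By Lemma \ref{le:mult} with $Z=\beta z$, \eqref{pw} and \eqref{tangent}, each integrand is bounded by
$$CA(1)\,\delta_Z(I,t)\,e^{z\sinh|t|}\ln p\le CA(1)\ln p .$$
Lemma \ref{le:blocks} bounds the number of contours, and the estimates for $\mathcal G$ and $R$ follow.
\end{proof}

Fix $k$ and let $b\to\infty$. With real directions only, $\ln\mathcal G\ge cb\ln b$. With any bounded number of contours, $\ln\mathcal G$ is at least a fixed multiple of $b$, so the number of digits lost is proportional to the number requested. For a growth factor polynomial in $b$, the least possible $R$ has exact order $\ln b$. This lower bound concerns plane-wave expansions as defined above. We do not assert it for schemes which, like \eqref{diag}, also filter the coefficients.

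\section{Conclusion and discussion}
We have shown that the translations of the Helmholtz FMM can have the cost of the FFT and be numerically stable at the same time, at every frequency, in 2-D and 3-D. One representation serves on all levels of the tree. The resulting error bound covers translation chains of arbitrary length, all interactions between truncation errors, and rounding under (H1) and (H2). It applies to single- and double-layer potentials and to higher derivatives of the kernel.

The constants have not been optimized, and we report no numerical experiments. The ratio $\beta=1.04$ was chosen to make the proof short, and it produces many blocks. We therefore make no claim about the value of $p$ at which the new translations become faster than dense ones. The method reduces the work per box at low frequency by a factor of order $p/\ln p$. It does not reduce the work per point or the direct summation, and the cost of building the tables has not been analyzed.

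The M2L estimates use only the representation \eqref{weyl} and a polynomial bound on its weight. We expect the construction to be useful for other kernels given by Sommerfeld integrals, such as the half-plane kernel of Ref. \cite{XWLW}.

\end{document}
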